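\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Hcr}{\mathscr{H}}
\newcommand{\Pcr}{\mathscr{P}}
\newcommand{\Tch}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf\Large Consistent extrapolation of the missing mass\\ for regularly varying feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}
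\maketitle

\begin{abstract}
In a feature model, the missing mass is the conditional expected number of new features in the next observation. It can be estimated with vanishing relative error when the feature probabilities are regularly varying with index $\alpha\in(0,1)$. We determine how far into the future this assumption allows one to see. Given $n$ observations and a horizon $m_n\geq 2n$, we wish to predict the missing mass after $m_n$ observations, or the number of features discovered in the meantime. For the Bernoulli product model and for species sampling, we prove that some predictor is multiplicatively consistent for all such probabilities if and only if $m_n=O(n\log n)$. If $m_n/(n\log n)\to\infty$ then, under a suitable prior on regularly varying probabilities with known index, not even the order of magnitude can be predicted. For the Bernoulli product model we then treat every class of regularly varying tails that is closed under asymptotic equivalence. Consistent prediction is possible on such a class if and only if its tail functions, observed without noise up to $n\log n$, can be extrapolated to $m_n$. For instance, under an asymptotic power law with unknown constant and index, the condition is $\log m_n=O(\log n)$. Our positive results hold almost surely, and they allow arbitrary dependence among features, provided the number of features in one observation has finite moments of all orders.
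\end{abstract}

\section{Introduction}

Feature models describe data in which each observation is a finite subset of a countable collection of features $(F_j)_{j\geq1}$, such as the variants carried by a genome or the species found in a trap. The observations $Y_1,Y_2,\ldots$ are independent and identically distributed, and the probabilities $p_j=\P(F_j\in Y_1)$ are unknown and summable. In the Bernoulli product model, distinct features enter an observation independently. In the species sampling model, each observation consists of exactly one feature. We write $X_{n,j}$ for the number of observations among $Y_1,\ldots,Y_n$ that contain $F_j$, and we set
\[
K_{n,r}=\sum_{j\geq1}\ind{X_{n,j}=r},\qquad K_n=\sum_{j\geq1}\ind{X_{n,j}\geq1},\qquad M_n=\sum_{j\geq1}p_j\ind{X_{n,j}=0}.
\]
The last quantity is the missing mass, the rate at which features are currently being discovered. For the Bernoulli product model, \citet{Aye19a} proved that no estimator of $M_n$ has vanishing relative error for all $p=(p_j)_{j\geq1}$. They also proved that the Good--Turing estimator $K_{n,1}/n$, studied in \citet{Aye19b}, succeeds whenever the tail function
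\[
f_p(t)=\#\{j:p_j\geq1/t\}
\]
is regularly varying with index $\alpha\in(0,1)$. The corresponding results for species are due to \citet{Mos19} and \citet{Oha12}; see also \citet{Ben17}.

A main motivation for this line of work is the planning of large sequencing studies from small ones. For that purpose one needs the discovery rate at a future sample size $m_n\geq2n$, or the number of discoveries to be made by then. We therefore let $V_n$ stand for either of the two targets
\begin{equation}\label{eq:targets}
V_n=M_{m_n}\qquad\text{or}\qquad V_n=K_{m_n}-K_n .
\end{equation}
A predictor $\hat T_n$ is a measurable function of $Y_1,\ldots,Y_n$. We call it \emph{consistent} if $\hat T_n/V_n\to1$ in probability, and \emph{strongly consistent} if the convergence is almost sure. The population is held fixed as $n\to\infty$. Regular variation makes the present discovery rate estimable, and it is also the usual justification for extrapolating that rate. We ask for which horizons $m_n$ the justification is valid, and what has to be assumed in order to go further.

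Earlier work on extrapolation, which goes back to \citet{Goo56} and \citet{Efr76}, does not answer this question. Without assumptions on $p$, the number of new species or features can be predicted up to horizons of order $n\log n$, and this order is optimal in the worst case (\citet{Orl16}, \citet{Val16}, \citet{Zou16}, \citet{Wu19}, \citet{Pol19}). In these results the error is measured relative to the horizon or to a bound on the support size, and the least favourable populations change with $n$. Since $K_m/m\to0$ for every fixed $p$, an error that is small relative to the horizon may be far larger than the target. Power laws, on the other hand, are used to predict at much longer horizons, notably in Bayesian nonparametrics (\citet{Mas22}, \citet{Cam24}). The work closest to ours is that of \citet{Fav23} on species sampling. They consider a class of regularly varying tails with a quantitative bound on the deviation of $f_p$ from an exact power, and they show that on this class $\log(m_n/n)$ may be as large as a power of $n$. Extrapolation from sets of dependent features has recently been considered by \citet{Eri26}.

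We prove that none of this exponential gain comes from regular variation itself. In both the Bernoulli product model and the species sampling model, a predictor that is consistent for all regularly varying $p$ with index in $(0,1)$ exists if and only if
\[
m_n=O(n\log n),
\]
and knowing the index does not help. For the Bernoulli product model we then consider every stronger assumption that involves $f_p$ only up to asymptotic equivalence. Under such an assumption, consistent prediction is possible if and only if $f_p(m_n)$ can be extrapolated from the values of $f_p$ up to $n\log n$, in the sense of Definition~\ref{def:hyp}. This criterion is deterministic, and it gives exact horizons by elementary calculations. For example, under the assumption $f_p(t)\simeq ct^\alpha$ with $c$ and $\alpha$ unknown, the attainable horizons are precisely the polynomial ones. The criterion also shows that, for these assumptions, consistent predictors exist only if strongly consistent ones do, and that independence of the features may be replaced by a moment condition. All our results concern consistency; we do not study rates of convergence or the boundary indices $\alpha\in\{0,1\}$.

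As in \citet{Aye19a}, the negative results use priors built from completely random measures. We combine these with moment matching by duality, a technique of \citet{Lep99}. \citet{Wu19} applied it to the unseen, and we also borrow from them the use of Chebyshev polynomials to construct estimators. The new ingredient is Lemma~\ref{lem:hide}, which matches moments under a pointwise bound on the perturbation. It shows that a large change in the probabilities far below $1/(n\log n)$ can be concealed by a change of vanishing relative size elsewhere. This is what allows us to remain inside a given asymptotic equivalence class, and to deal with all sample sizes by means of one prior.

Section~\ref{sec:negative} shows that prediction is impossible beyond $n\log n$. Section~\ref{sec:variance} contains variance inequalities for dependent features, which are used in Section~\ref{sec:positive} to construct a strongly consistent predictor up to $n\log n$. Section~\ref{sec:general} gives the criterion for general tail hypotheses.

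\section{Non existence of consistent predictors beyond $n\log n$}\label{sec:negative}

Features carry distinct labels $F_j\in[0,1]$. Predictors may use the labels, on which no assumption is made. Throughout the paper we suppose that
\begin{equation}\label{eq:moments}
\E\big[|Y_1|^q\big]<\infty\qquad\text{for every }q\geq1,
\end{equation}
where $|Y_1|$ is the number of features in $Y_1$. This is trivial for species sampling. It also holds in the Bernoulli product model, where $\E[e^{|Y_1|}]\leq\exp\{(e-1)\sum_jp_j\}$. We write $a\simeq b$ for $a/b\to1$, and
\[
t_n=n\lceil\log n\rceil,\qquad n\geq3 .
\]
The letter $C$ denotes constants whose value may change from line to line.

A measurable, eventually positive function $G$ is regularly varying with index $\alpha$ if $G(xt)/G(t)\to x^\alpha$ as $t\to\infty$, for every $x>0$. The convergence is then locally uniform in $x$. We say that $p$ is regularly varying if $f_p$ is, and \emph{the index is always assumed to lie in $(0,1)$}. If $G$ is also bounded away from $0$ and $\infty$ on compact subsets of $[1,\infty)$, then Karamata's theorem gives
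\begin{equation}\label{eq:karamata}
\int_1^tG(u)\frac{\D u}{u}\simeq\frac{G(t)}{\alpha},\qquad\int_t^\infty G(u)\frac{\D u}{u^2}\simeq\frac{G(t)}{(1-\alpha)t},
\end{equation}
and Potter's bounds give, for every $\delta>0$,
\begin{equation}\label{eq:potter}
\frac{G(v)}{G(u)}\leq C_\delta\max\big\{(v/u)^{\alpha+\delta},(v/u)^{\alpha-\delta}\big\},\qquad u,v\geq1 .
\end{equation}
See \citet[Section 1.5]{Bin87}. If $p$ is regularly varying with index $\alpha$, then almost surely
\begin{equation}\label{eq:reduction}
M_{m_n}\simeq\frac{\alpha\Gamma(1-\alpha)}{m_n}\,f_p(m_n),\qquad K_{m_n}-K_n\simeq\Gamma(1-\alpha)\Big\{1-\Big(\frac{n}{m_n}\Big)^{\alpha}\Big\}f_p(m_n).
\end{equation}
This is proved in Corollary~\ref{cor:slln}, independently of the present section.

\begin{theorem}\label{thm:negative}
Consider the Bernoulli product model or the species sampling model. Fix $\alpha\in(0,1)$ and let $V_n$ be either target in \eqref{eq:targets}.
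\begin{itemize}
\item[i.] Suppose that $m_n/(n\log n)\to\infty$. There is a prior, depending on $\alpha$ and $(m_n)$, under which $p$ is almost surely regularly varying with index $\alpha$ and, for every predictor $\hat T_n$ and every $R>1$,
\[
\lim_{n\to\infty}\P\big(R^{-1}\leq\hat T_n/V_n\leq R\big)=0 .
\]
Here $\P$ is the joint law of $p$ and the observations.
\item[ii.] Suppose that $m_n/(n\log n)$ is unbounded. For every predictor $\hat T_n$ there is a fixed $p$, regularly varying with index $\alpha$, such that for every $R>1$
\[
\liminf_{n\to\infty}\P_p\big(R^{-1}\leq\hat T_n/V_n\leq R\big)=0 .
\]
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:negative}}\label{sec:proofneg}

An \emph{intensity} is a measurable function $\rho\geq0$ on $(0,1]$ with $\int_0^1s\rho(s)\D s<\infty$. Its tail is $\bar\rho(t)=\int_{1/t}^1\rho(s)\D s$. Let $(s_j,F_j)_{j\geq1}$ be a Poisson process on $(0,1]\times[0,1]$ with mean measure $\rho(s)\D s\,\D F$. Given this process, attach to the features independent Poisson processes $\xi_j$ on $(0,\infty)$ with rates $s_j$, and let $Y_i$ contain $F_j$ when $\xi_j$ has a point in $(i-1,i]$. This is the Bernoulli product model with the random probabilities $p_j=1-e^{-s_j}$. We denote the law of the whole construction by $\P_\rho$. If $\bar\rho$ is regularly varying, the strong law for Poisson processes, together with $-\log(1-1/t)\simeq1/t$, yields
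\begin{equation}\label{eq:poissontail}
f_p(t)\simeq\bar\rho(t)\qquad\P_\rho\text{-almost surely.}
\end{equation}

Let $Z_n$ be the set of pairs $(F_j,\xi_j|_{(0,n]})$ for which $\xi_j$ has a point in $(0,n]$. It determines $Y_1,\ldots,Y_n$. For any function $\sigma$ with $\int_0^1s|\sigma(s)|\D s<\infty$, put
\[
\lambda_{n,r}(\sigma)=\int_0^1e^{-ns}\frac{(ns)^r}{r!}\sigma(s)\D s,\qquad\|\sigma\|_n=\sum_{r\geq1}|\lambda_{n,r}(\sigma)| .
\]
By the marking theorem (\citet{Kin93}), the numbers of features with exactly $r=1,2,\ldots$ points in $(0,n]$ are independent Poisson variables with means $\lambda_{n,r}(\rho)$. Given these numbers, the labels and the points are independent and uniform, whatever $\rho$ is. The total variation distance between two Poisson laws is at most the difference of their means, so for every measurable set $B$
\begin{equation}\label{eq:tv}
\big|\P_\rho(Z_n\in B)-\P_{\rho'}(Z_n\in B)\big|\leq\|\rho-\rho'\|_n .
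\end{equation}
Moreover,
\begin{equation}\label{eq:monotone}
\|\sigma\|_{n'}\leq\|\sigma\|_n\leq n\int_0^1s|\sigma(s)|\D s,\qquad n'\leq n .
\end{equation}
The first inequality follows from the thinning identity $\lambda_{n',l}=\sum_{r\geq l}\binom rl\theta^l(1-\theta)^{r-l}\lambda_{n,r}$, where $\theta=n'/n$.

\begin{lemma}\label{lem:hide}
There is an absolute constant $C$ with the following property. Let $n\geq3$ and $t=t_n$. Let $\sigma$ vanish outside $(0,1/t]$, and suppose that $A=\int_0^1s|\sigma(s)|\D s<\infty$. Then there is a measurable function $h$ on $(0,1]$ such that
\begin{equation}\label{eq:hide}
|h(s)|\leq\frac{CAt}{s}\min\Big\{1,\frac1{ts}\Big\}\quad\text{for all }s,\qquad\|\sigma-h\|_n\leq CAn^{-6}.
\end{equation}
\end{lemma}

\begin{proof}
Put $d=\lceil\log n\rceil$, so that $t=nd$. Let $\Tch_d$ be the Chebyshev polynomial defined by $\Tch_d(\cos\theta)=\cos d\theta$, and consider the polynomial
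\[
J(y)=\frac{1-\Tch_d(1-2y/d)}{2dy}
\]
of degree $d-1$. For $y=d\sin^2\theta$ with $\theta\in[0,\pi/2]$, we have $J(y)=(\sin d\theta)^2/(d\sin\theta)^2$. If $y\leq1/d$, then $d\theta\leq\pi/2$. Therefore
\begin{equation}\label{eq:fejer}
0\leq J(y)\leq\min\{1,1/(dy)\}\ \text{ on }[0,d],\qquad J(y)\geq4/\pi^2\ \text{ on }[0,1/d].
\end{equation}
Let $P$ be the Taylor polynomial of $e^{-y}$ of degree $8d-1$. On $[0,d]$ its error is at most
\begin{equation}\label{eq:stirling}
d^{8d}/(8d)!\leq(e/8)^{8d}\leq e^{-8d},
\end{equation}
and hence $e^{-y}/2\leq P(y)\leq2e^{-y}$ on that interval.

Let $Q$ be any polynomial of degree less than $8d$. The product $W=QPJ$ has degree less than $17d$. By Markov's inequality for polynomials (\citet{Riv90}),
\[
\max_{[0,d]}|W'|\leq\frac{2(17d)^2}{d}\max_{[0,d]}|W|=578\,d\max_{[0,d]}|W| .
\]
Thus $|W|$ is at least half of its maximum on a subinterval of length $1/(1156d)$, so that $\max_{[0,d]}|W|\leq2312\,d\int_0^d|W|$. In view of \eqref{eq:fejer} and of the bounds on $P$,
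\[
\max_{0\leq y\leq1/d}e^{-y}|Q(y)|\leq Cd\int_0^de^{-y}|Q(y)|J(y)\D y .
\]
Since $\sigma(s)=0$ for $ns>1/d$, the linear functional $\Lambda(Q)=\int_0^1se^{-ns}Q(ns)\sigma(s)\D s$ satisfies
\[
|\Lambda(Q)|\leq CAt\int_0^{d/n}|Q(ns)|\,e^{-ns}J(ns)\D s .
\]
By the Hahn--Banach theorem and the duality between $L^1$ and $L^\infty$, there is a measurable function $w$ with $|w|\leq CAt$ such that $\Lambda(Q)=\int_0^{d/n}w(s)Q(ns)e^{-ns}J(ns)\D s$ for all these $Q$. Define $h(s)=w(s)J(ns)/s$ for $s\leq d/n$, and $h(s)=0$ otherwise. The pointwise bound in \eqref{eq:hide} follows from \eqref{eq:fejer}, and it implies $\int_0^1s|h(s)|\D s\leq CA(1+2\log d)$.

The choice $Q(y)=y^{r-1}$ gives $\lambda_{n,r}(\sigma-h)=0$ for $1\leq r\leq8d$. For $y\leq d$, inequality \eqref{eq:stirling} gives
\[
\sum_{r>8d}e^{-y}\frac{y^r}{r!}\leq\frac{y^{8d+1}}{(8d+1)!}\leq yn^{-8}.
\]
Both $\sigma$ and $h$ vanish for $ns>d$. Hence $\|\sigma-h\|_n\leq n^{-7}\int_0^1s(|\sigma|+|h|)\D s\leq CAn^{-6}$.
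\end{proof}

We now prove part i. The prior is obtained from a power law by adding independent bumps, which are wide on the logarithmic scale, and by concealing each bump with Lemma~\ref{lem:hide}.

\medskip\noindent\emph{Choice of the scales.} The sequence $\omega(n)=\inf_{l\geq n}m_l/t_l$ increases to infinity. Choose nondecreasing integers $q_k\geq3$ that tend to infinity so slowly that $q_{k+1}^8\leq\omega(3^{k-2})$ for all large $k$. Set
\[
n_1=3,\qquad n_{k+1}=q_kn_k,\qquad x_k=\log t_{n_k}.
\]
Then $n_k\geq3^k$ and $q_k\leq t_{n_{k+1}}/t_{n_k}\leq q_k^2$. In particular $x_{k+1}-x_k\geq\log q_k\geq1$. For large $k$ we also have $t_{n_{k+2}}\leq q_{k+1}^8t_{n_{k-2}}\leq\omega(n_{k-2})t_{n_{k-2}}$, and so
\begin{equation}\label{eq:scales}
\log m_n\geq x_{k+2}\qquad\text{whenever }n_{k-2}<n\leq n_{k-1}.
\end{equation}

\noindent\emph{Construction of the prior.} Let $\rho_0(s)=\alpha s^{-1-\alpha}$. Let $\psi_k$ be the function that equals $1$ at $x_{k+2}$, vanishes outside $(x_{k+1},x_{k+3})$, and is linear on $[x_{k+1},x_{k+2}]$ and on $[x_{k+2},x_{k+3}]$. Put $\sigma_k(s)=\psi_k(\log(1/s))\rho_0(s)$. This function vanishes for $s\geq1/t_{n_{k+1}}$. Allowing constants to depend on $\alpha$, we get
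\[
A_k=\int_0^1s\sigma_k(s)\D s\leq C(q_kt_{n_k})^{\alpha-1}.
\]
Let $h_k$ be the function supplied by Lemma~\ref{lem:hide} for $\sigma_k$ at sample size $n_k$. With $\gamma=\min\{\alpha,1-\alpha\}$, the bounds \eqref{eq:hide} give
\begin{equation}\label{eq:hk}
\frac{|h_k(s)|}{\rho_0(s)}\leq Cq_k^{\alpha-1}e^{-\gamma|\log(1/s)-x_k|},\qquad\|\sigma_k-h_k\|_{n_k}\leq Cq_k^{\alpha-1}n_k^{-6}.
\end{equation}
Set $B_k=2\sqrt{\log q_k}$. Then $B_k\uparrow\infty$ and $B_kq_k^{\alpha-1}\to0$. Since the points $x_k$ are at least one unit apart, \eqref{eq:hk} shows that, for a sufficiently large $k_0$,
\begin{equation}\label{eq:small}
\sum_{k\geq k_0}B_k\frac{|h_k(s)|}{\rho_0(s)}\quad\text{is at most $1/2$ on $(0,1]$ and tends to $0$ as }s\to0 .
\end{equation}
For $b=(b_k)_{k\geq k_0}$ with $0\leq b_k\leq B_k$, define
\[
\rho_b=\rho_0+\sum_{k\geq k_0}b_k(\sigma_k-h_k),\qquad v_b(x)=1+\sum_{k\geq k_0}b_k\psi_k(x).
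\]
The slope of $v_b$ on $[x_{k+2},x_{k+3}]$ is at most $B_{k+1}/\log q_{k+2}$ in absolute value, and this tends to $0$. As $v_b\geq1$, the function $t\mapsto v_b(\log t)$ is slowly varying. By \eqref{eq:small}, $\rho_b$ is positive and $\rho_b(s)\simeq\rho_0(s)v_b(\log(1/s))$ as $s\to0$. It follows from \eqref{eq:karamata} that $\rho_b$ is an intensity and that
\begin{equation}\label{eq:tailb}
\bar\rho_b(t)\simeq t^\alpha v_b(\log t).
\end{equation}
Now take the $b_k$ independent, with $\log b_k$ uniform on $[0,\log B_k]$. Given $b$, generate $p$ and the observations under $\P_{\rho_b}$. By \eqref{eq:poissontail} and \eqref{eq:tailb}, $p$ is almost surely regularly varying with index $\alpha$.

\medskip\noindent\emph{Unpredictability.} Let $n$ be large, and define $k$ by $n_{k-2}<n\leq n_{k-1}$. Let $b'$ be obtained from $b$ by setting $b_i=0$ for all $i\geq k$. By \eqref{eq:monotone} and \eqref{eq:hk}, uniformly in $b$,
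\[
\|\rho_b-\rho_{b'}\|_{n_k}\leq\sum_{i\geq k}B_i\|\sigma_i-h_i\|_{n_i}\leq C\sum_{i\geq k}n_i^{-6}\longrightarrow0 .
\]
By \eqref{eq:tv}, the joint law of $(b,Z_{n_k})$ is therefore within $o(1)$, in total variation, of a law under which $b$ has the same distribution and $Z_{n_k}$ is independent of $(b_i)_{i\geq k}$.

By \eqref{eq:scales}, there are deterministic $i\geq k$ and $\theta\in[0,1]$ with $v_b(\log m_n)=1+\theta b_i+(1-\theta)b_{i+1}$. Since $b_i,b_{i+1}\geq1$, this number lies between $\mu$ and $4\mu$, where $\mu=\max\{\theta b_i,(1-\theta)b_{i+1}\}$. If it belongs to $[z/R,zR]$ for a constant $z>0$, then one of $\theta b_i$ and $(1-\theta)b_{i+1}$ belongs to $[z/(4R),zR]$. The probability of that event is at most $2\log(4R^2)/\log B_k$. Consequently, for any statistics $\zeta_n=\zeta_n(Z_{n_k})$ and any $R>1$,
\begin{equation}\label{eq:diffuse}
\P\Big(R^{-1}\leq\frac{\zeta_n}{v_b(\log m_n)}\leq R\Big)\leq\frac{2\log(4R^2)}{\log B_k}+o(1)\longrightarrow0 .
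\end{equation}
By \eqref{eq:reduction}, \eqref{eq:poissontail} and \eqref{eq:tailb}, there are deterministic numbers $e_n>0$ such that $V_n\simeq e_nv_b(\log m_n)$ almost surely. Taking $\zeta_n=\hat T_n/e_n$, and $2R$ in place of $R$, proves part i for the Bernoulli product model.

For species sampling, let $\Sigma=\sum_js_j\in(0,\infty)$ and take $p_j=s_j/\Sigma$. Given $(s_j,F_j)_{j\geq1}$, the labels of the successive points of the superposition of the $\xi_j$ form an independent sample from $p$. Since $n/n_k\to0$, the first $n$ points fall in $(0,n_k]$ with probability tending to one. On that event $\hat T_n$ is a function of $Z_{n_k}$. Moreover $f_p(t)\simeq\Sigma^{-\alpha}\bar\rho_b(t)$, and hence $V_n\simeq\Sigma^{-\alpha}e_nv_b(\log m_n)$ almost surely. The factor $\Sigma^{-\alpha}$ does not depend on $n$, and \eqref{eq:diffuse} holds for every $R$. Part i follows again.

For part ii, choose a subsequence along which $m_n/t_n\to\infty$, and replace $m_n$ by $n^2$ outside it. Apply part i, and then Fatou's lemma along the subsequence. For almost every $p$ under the prior, the required lower limit is zero for all integers $R>1$. This completes the proof.

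\section{Variance inequalities for feature models}\label{sec:variance}

In this section and the next, the features within an observation may depend on each other in any way, subject to \eqref{eq:moments}. We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{Bou13}. If $S$ is a square integrable symmetric function of $Y_1,\ldots,Y_n$, and $S'$ is a square integrable function of $Y_1,\ldots,Y_{n-1}$, then $\Var(S)\leq n\E[(S-S')^2]$.

\begin{proposition}\label{prop:variance}
Let $L\geq0$ be an integer. Let $a$ be a function on $\{0,1,\ldots\}$ that vanishes at $0$, is constant on $\{L+1,L+2,\ldots\}$, and satisfies $|a(r+1)-a(r)|\leq H$ for all $r$. For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and on the law of $Y_1$, such that
\[
\Var\Big(\sum_{j\geq1}a(X_{n,j})\Big)\leq CH^2(L+1)n^\delta(1+\E[K_n]),\qquad\Var(nM_n)\leq Cn^\delta(1+\E[K_n]).
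\]
\end{proposition}

\begin{proof}
By \eqref{eq:moments}, we have $n\E[|Y_1|^2\ind{|Y_1|>n^\delta}]\leq C$. Let $D\leq|Y_n|$ be the number of features $F_j\in Y_n$ with $X_{n-1,j}\leq L$. Removing $Y_n$ from the sample changes $\sum_ja(X_{n,j})$ by at most $HD$. By exchangeability,
\[
n\E[D]=\sum_{r=1}^{L+1}r\E[K_{n,r}]\leq(L+1)\E[K_n].
\]
Splitting according to whether $|Y_n|\leq n^\delta$ gives $n\E[D^2]\leq n^\delta(L+1)\E[K_n]+C$. This proves the first inequality.

For the second, note that $M_{n-1}-M_n=\sum_{j:F_j\in Y_n}p_j\ind{X_{n-1,j}=0}$. Put $w_j=n^2p_j^2(1-p_j)^{n-1}$. Since $(1-p_j)^{n-1}\leq e^{1-np_j}$, we have $w_j\leq C$ and $np_jw_j\leq C\{1-(1-p_j)^n\}$. The Cauchy--Schwarz inequality, the independence of $Y_n$ from the earlier observations and the same splitting give
\[
\Var(nM_n)\leq n\E\Big[|Y_n|\sum_{j:F_j\in Y_n}w_j\Big]\leq n^\delta\sum_{j\geq1}np_jw_j+C\leq Cn^\delta(1+\E[K_n]).\qedhere
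\]
\end{proof}

The means of these statistics depend only on $p$. We evaluate them with an Abelian lemma of a standard type; compare \citet{Gne07}.

\begin{lemma}\label{lem:abel}
Let $p$ be regularly varying with index $\alpha$, and let $u_i\to\infty$. Suppose that the functions $g_i$ on $(0,u_i]$ satisfy $|g_i(z)|\leq C\min\{1,z\}$ and converge, locally uniformly on $(0,\infty)$, to a continuous function $g$. Then
\[
\frac1{f_p(u_i)}\sum_{j\geq1}g_i(u_ip_j)\longrightarrow\alpha\int_0^\infty g(z)z^{-1-\alpha}\D z .
\]
\end{lemma}

\begin{proof}
The measure $f_p(u_i)^{-1}\sum_j\delta_{u_ip_j}$ gives $[z,\infty)$ the mass $f_p(u_i/z)/f_p(u_i)$, which tends to $z^{-\alpha}$. Hence the contribution of the terms with $u_ip_j\in[\varepsilon,1/\varepsilon]$ converges to the corresponding integral. The terms with $u_ip_j>1/\varepsilon$ contribute at most $C\varepsilon^\alpha$ in the limit. By \eqref{eq:karamata},
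\[
\sum_{j:p_j<1/u}p_j\leq\int_u^\infty f_p(v)\frac{\D v}{v^2}\simeq\frac{f_p(u)}{(1-\alpha)u}.
\]
Taking $u=u_i/\varepsilon$, we see that the terms with $u_ip_j<\varepsilon$ contribute at most $C\varepsilon^{1-\alpha}/(1-\alpha)$ in the limit. Let $\varepsilon\to0$.
\end{proof}

The strong laws below are known for species sampling (\citet{Kar67}, \citet{Oha12}), and the one for $M_n$ in the Bernoulli product model is in \citet{Aye19a}.

\begin{corollary}\label{cor:slln}
Assume \eqref{eq:moments}, and let $p$ be regularly varying with index $\alpha$. Then, almost surely,
\[
K_n\simeq\Gamma(1-\alpha)f_p(n),\qquad nM_n\simeq\alpha\Gamma(1-\alpha)f_p(n),
\]
and \eqref{eq:reduction} holds for every sequence $m_n\geq2n$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:abel}, applied to $1-(1-z/n)^n$ and to $z(1-z/n)^n$, gives the two relations for the means. By Proposition~\ref{prop:variance}, the variances of $K_n/\E[K_n]$ and $M_n/\E[M_n]$ are $O(n^{-\alpha/2})$. By Chebyshev's inequality and the Borel--Cantelli lemma, both ratios tend to one almost surely along $n=\lceil k^{4/\alpha}\rceil$, $k\geq1$. The ratio of consecutive terms of this subsequence tends to one. Since $K_n$ and $M_n$ are monotone and $f_p$ is regularly varying, the convergence extends to all $n$.

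Finally, the monotone functions $x\mapsto f_p(xm)/f_p(m)$ converge to $x^\alpha$ uniformly on $(0,1]$. Thus $f_p(n)/f_p(m_n)-(n/m_n)^\alpha\to0$, while $(n/m_n)^\alpha\leq2^{-\alpha}$. This gives \eqref{eq:reduction}.
\end{proof}

Define $\hat\alpha_n=\log_2(K_n/K_{\lfloor n/2\rfloor})$ when this is a number in $(0,1)$, and $\hat\alpha_n=1/2$ otherwise. By Corollary~\ref{cor:slln}, $\hat\alpha_n\to\alpha$ almost surely. Replacing $\alpha$ by $\hat\alpha_n$ changes the factors in front of $f_p(m_n)$ in \eqref{eq:reduction} by a relative amount $o(1)$. Therefore, on any class of regularly varying probabilities, \emph{predicting either target is equivalent to estimating $f_p(m_n)$}, both for consistency and for strong consistency.

\section{A consistent predictor up to $n\log n$}\label{sec:positive}

For $1\leq L<n$, consider the linear statistic
\begin{equation}\label{eq:statistic}
S_{n,L}=\sum_{r=1}^L(-1)^{r+1}c_{L,r}\Big(\frac nL\Big)^r\binom nr^{-1}K_{n,r},\qquad c_{L,r}=\frac1{(2r)!}\prod_{i=0}^{r-1}(L^2-i^2).
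\end{equation}
Its coefficients come from the Taylor expansion $\Tch_L(1-x/2)=1+\sum_{r=1}^L(-1)^rc_{L,r}x^r$. For $L=1$ it equals $K_{n,1}/2$, which measures the tail function at $n$. For large $L$ it measures the tail function at $nL$.

\begin{proposition}\label{prop:mean}
Let $p$ be regularly varying with index $\alpha$. As $L\to\infty$, uniformly in $n>L$,
\[
\E[S_{n,L}]\simeq c(\alpha)f_p(nL),\qquad c(\alpha)=\alpha\int_0^\infty\frac{1-\cos\sqrt z}{z^{1+\alpha}}\D z=\frac{\pi}{2\Gamma(2\alpha)\sin(\pi\alpha)} .
\]
\end{proposition}

\begin{proof}
Each $X_{n,j}$ is binomial. Hence $\E[S_{n,L}]=\sum_j\phi(p_j)$, where $\phi(1)=0$ and, for $u<1$,
\[
\phi(u)=(1-u)^n\{1-\Tch_L(1-x/2)\},\qquad x=\frac{nu}{L(1-u)} .
\]
Put $z=nLu$. If $x\leq4$, then $0\leq1-\Tch_L(1-x/2)\leq\min\{2,L^2x/2\}$, so that $|\phi(u)|\leq\min\{2,z/2\}$. If $x>4$, then $z\geq1$. In this case the bound $|\Tch_L(y)|\leq|2y|^L$, valid for $|y|\geq1$, gives
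\[
|\Tch_L(1-x/2)|\leq(1+x)^L\leq(1+Lx/n)^n=(1-u)^{-n},
\]
so that $|\phi(u)|\leq2$. In all cases $|\phi(u)|\leq2\min\{1,z\}$.

Now let $L\to\infty$ along any sequence of pairs $n>L$. Uniformly for $z$ in compact sets, we have $(1-u)^n\to1$ and $L^2x\to z$, and therefore
\[
\Tch_L(1-x/2)=\cos\{2L\arcsin(\sqrt x/2)\}\longrightarrow\cos\sqrt z .
\]
The claim follows from Lemma~\ref{lem:abel}.
\end{proof}

We use \eqref{eq:statistic} to estimate the whole tail function. Given an integer $k\geq1$, let $n(k)$ be the least $n\geq3$ with $t_n\geq k$, and let $N$ be the largest power of two not exceeding $n(k)$. Set
\[
\hat L=\min\Big\{N-1,\;1+\Big\lfloor\frac14\log(1+K_N)\Big\rfloor\Big\},\qquad\hat f(k)=\frac{S_{N,\hat L}}{c(\hat\alpha_N)}\Big(\frac{k}{N\hat L}\Big)^{\hat\alpha_N}.
\]
By construction, $\hat f(1),\ldots,\hat f(t_n)$ are functions of $Y_1,\ldots,Y_n$, and they require no knowledge of $\alpha$.

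\begin{theorem}\label{thm:positive}
Assume \eqref{eq:moments}, and let $p$ be regularly varying with index $\alpha\in(0,1)$. Then $\hat f(k)\simeq f_p(k)$ almost surely as $k\to\infty$. If $2n\leq m_n=O(n\log n)$ and $k_n=\min\{m_n,t_n\}$, then
\[
\hat f(k_n)\,(m_n/k_n)^{\hat\alpha_n}\simeq f_p(m_n)\qquad\text{almost surely.}
\]
Substituting this estimator and $\hat\alpha_n$ in \eqref{eq:reduction} gives strongly consistent predictors of both targets.
\end{theorem}

\begin{proof}
Since $\binom nr\geq(n/r)^r$, the coefficient of $K_{n,r}$ in \eqref{eq:statistic} is at most
\[
\frac{L^{2r}}{(2r)!}\Big(\frac rL\Big)^r\leq e^L
\]
in absolute value. Thus Proposition~\ref{prop:variance} applies with $H=2e^L$. Let $I_N$ be the set of integers between $(\alpha/5)\log N$ and $(\alpha/3)\log N$. By Proposition~\ref{prop:mean} and the inequality $f_p(NL)\geq f_p(N)$, for small $\delta$ and large $N$ we have
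\[
\max_{L\in I_N}\frac{\Var(S_{N,L})}{(\E[S_{N,L}])^2}\leq\frac{CN^{2\alpha/3+\delta}\log N}{f_p(N)}=O(N^{-\alpha/4}).
\]
The sum of $N^{-\alpha/4}\log N$ over the powers of two is finite. Chebyshev's inequality and the Borel--Cantelli lemma therefore give, along the powers of two,
\[
\max_{L\in I_N}\Big|\frac{S_{N,L}}{c(\alpha)f_p(NL)}-1\Big|\longrightarrow0\qquad\text{almost surely.}
\]
By Corollary~\ref{cor:slln}, $\hat L\simeq(\alpha/4)\log N$ almost surely. Hence, eventually, $\hat L\in I_N$ and $k/(N\hat L)$ lies in a fixed compact subset of $(0,\infty)$. Since $\hat\alpha_N\to\alpha$ and $c$ is continuous, the locally uniform convergence in the definition of regular variation gives $\hat f(k)\simeq f_p(k)$. The same convergence gives the second assertion, because $k_n\to\infty$ and $m_n/k_n$ is bounded.
\end{proof}

Together, Theorems~\ref{thm:negative} and~\ref{thm:positive} identify the horizon.

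\begin{corollary}\label{cor:horizon}
Let $m_n\geq2n$. In the Bernoulli product model and in the species sampling model, either target in \eqref{eq:targets} admits a predictor that is consistent for all regularly varying $p$ with index in $(0,1)$ if and only if $m_n=O(n\log n)$. The same is true if the index is fixed and known.
\end{corollary}

\section{Consistent prediction under general tail hypotheses}\label{sec:general}

To predict beyond $n\log n$ one has to assume more than regular variation. We now consider all assumptions that involve the tail function only up to asymptotic equivalence.

\begin{definition}\label{def:hyp}
A \emph{tail hypothesis} is a set $\Hcr$ of sequences $g$ of positive integers with two properties. First, each function $t\mapsto g(\lceil t\rceil)$ is regularly varying with some index in $(0,1)$. Second, if $g\in\Hcr$, then every sequence of positive integers $g'\simeq g$ belongs to $\Hcr$. We write $\Pcr(\Hcr)$ for the set of all $p$, with arbitrary labels, such that $f_p\simeq g$ for some $g\in\Hcr$.

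We say that $\Hcr$ is \emph{extrapolable from $t_n$ to $m_n$} if there are maps $\Psi_n:\N^{t_n}\to(0,\infty)$ such that
\[
\Psi_n\big(g(1),\ldots,g(t_n)\big)\simeq g(m_n)\qquad\text{for every }g\in\Hcr .
\]
\end{definition}

No measurability or compactness is required of $\Hcr$. Classes defined by a rate for the remainder, such as that of \citet{Fav23}, are not closed under asymptotic equivalence and are not covered by this definition. The next theorem says that, under any tail hypothesis, $n$ observations are exactly as useful for consistent prediction as the tail function itself up to $t_n=n\lceil\log n\rceil$.

\begin{theorem}\label{thm:general}
Let $\Hcr$ be a tail hypothesis, let $m_n\geq2n$, and let $V_n$ be either target in \eqref{eq:targets}. The following are equivalent.
\begin{itemize}
\item[i.] Some predictor of $V_n$ is consistent in every Bernoulli product model with $p\in\Pcr(\Hcr)$.
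\item[ii.] Some predictor of $V_n$ is strongly consistent in every feature model that satisfies \eqref{eq:moments} and has $p\in\Pcr(\Hcr)$, whatever the dependence among the features.
\item[iii.] $\Hcr$ is extrapolable from $t_n$ to $m_n$.
\end{itemize}
\end{theorem}

Before proving the theorem, we use it to compute the horizon under two natural assumptions. The first limits the speed of the slowly varying factor. The second is the usual asymptotic form of Zipf's law.

\begin{corollary}\label{cor:examples}
The equivalent statements of Theorem~\ref{thm:general} take the following form.
\begin{itemize}
\item[i.] Fix $\alpha\in(0,1)$ and a function $\eta$ on $[1,\infty)$ that decreases to $0$. Let $\Hcr$ consist of all $g$ such that
\[
g(t)\simeq ct^\alpha\exp\Big\{\int_1^t\varepsilon(u)\frac{\D u}{u}\Big\}
\]
for some $c>0$ and some measurable $\varepsilon$ with $|\varepsilon|\leq\eta$. Then consistent prediction is possible if and only if
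\[
\int_{t_n}^{\max\{m_n,t_n\}}\eta(u)\frac{\D u}{u}\longrightarrow0 .
\]
\item[ii.] Let $\Hcr$ consist of all $g$ such that $g(t)\simeq ct^\alpha$ for some $c>0$ and some $\alpha\in(0,1)$. Then consistent prediction is possible if and only if $\log m_n=O(\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
We check extrapolability. If $m_n\leq t_n$, then $g(m_n)$ is observed. Otherwise, in case i we use $g(t_n)(m_n/t_n)^\alpha$. In case ii we use the same expression, with $\alpha$ replaced by
\[
\frac{\log\{g(t_n)/g(u_n)\}}{\log(t_n/u_n)}=\alpha+o(1/\log n),\qquad u_n=\lceil\sqrt{t_n}\,\rceil .
\]
This proves that the conditions are sufficient.

For necessity, suppose that there are a subsequence $(n_k)$ with $t_{n_k}<m_{n_k}\leq t_{n_{k+1}}$, a number $\delta>0$, and functions $w_k\geq0$ that vanish on $[1,t_{n_k}]$ and satisfy $w_k(m_{n_k})\geq\delta$. Suppose also that
\[
g_b(t)=\Big\lceil t^\alpha\exp\Big\{\sum_kb_kw_k(t)\Big\}\Big\rceil
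\]
belongs to $\Hcr$ for every $b\in\{0,1\}^{\N}$. The value of $\Psi_{n_k}$ on $g_b$ depends only on $b_1,\ldots,b_{k-1}$. The value $\log g_b(m_{n_k})$ depends only on $b_1,\ldots,b_k$, and switching $b_k$ changes it by at least $\delta-o(1)$. We can therefore choose the $b_k$ inductively so that the logarithmic error at $n_k$ is at least $\delta/2-o(1)$. Thus $\Hcr$ is not extrapolable.

If the condition in case i fails, take a sufficiently sparse subsequence along which the integral is at least $\delta$. Let $w_k(t)$ be the integral of $\eta(u)/u$ over $[1,t]\cap[t_{n_k},m_{n_k}]$. Then $g_b\in\Hcr$.

If the condition in case ii fails, put $\delta_k=1/\log(m_{n_k}/t_{n_k})$ and choose a sparse subsequence with $\delta_k>0$ and $\sum_k\delta_k\log t_{n_k}<1/4$. Take $\alpha=1/2$ and $w_k(t)=\delta_k\max\{0,\log(t/t_{n_k})\}$, so that $w_k(m_{n_k})=1$. Then
\[
\sum_kb_kw_k(t)=\Big(\sum_kb_k\delta_k\Big)\log t-\sum_kb_k\delta_k\log\min\{t,t_{n_k}\}.
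\]
The last sum has a finite limit as $t\to\infty$, and $\sum_kb_k\delta_k<1/4$. Hence $g_b\in\Hcr$.
\end{proof}

For example, if $\eta(u)=(1+\log u)^{-\beta}$ with $0<\beta<1$, the condition in case i is $\log(m_n/n)=o((\log n)^\beta)$.

\subsection{Proof of Theorem~\ref{thm:general}}

Clearly ii implies i. Assume iii, and put $\hat g(k)=\max\{1,\lceil\hat f(k)\rceil\}$. If $p\in\Pcr(\Hcr)$, Theorem~\ref{thm:positive} shows that almost surely $\hat g\simeq f_p$, and hence $\hat g\in\Hcr$. It follows that
\[
\Psi_n\big(\hat g(1),\ldots,\hat g(t_n)\big)\simeq\hat g(m_n)\simeq f_p(m_n)\qquad\text{almost surely.}
\]
The left-hand side is a function of $Y_1,\ldots,Y_n$, and it is measurable because $\Psi_n$ has a countable domain. This proves ii.

It remains to show that i implies iii. By the remark at the end of Section~\ref{sec:variance}, there is an estimator $\hat T_n$, which we may take to be positive, such that $\hat T_n/f_p(m_n)\to1$ in probability for every $p\in\Pcr(\Hcr)$. The idea is to continue the observed part of $g$ by an exact power law, and to run $\hat T_n$ on data generated from that continuation. By Lemma~\ref{lem:hide}, such data could equally have come from a population whose tail is equivalent to $g$.

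\medskip\noindent\emph{Countably many extrapolators.} For a sequence $g$ of positive integers, define
\[
a(k)=\frac{\log(1+g(k))}{\log(1+k+g(k))}\in(0,1),\qquad G(u)=a(\lceil u\rceil)g(\lceil u\rceil),\qquad\rho_g(s)=\frac{G(1/s)}{s}.
\]
If $g\in\Hcr$ has index $\alpha$, then $a(k)\to\alpha$ and $G$ is regularly varying with index $\alpha$. By \eqref{eq:karamata}, $\rho_g$ is then an intensity with $\bar\rho_g\simeq g$. Writing $t=t_n$, let
\[
\rho_{g,n}(s)=\begin{cases}\rho_g(s),&s\geq1/t,\\ G(t)(ts)^{-a(t)}/s,&s<1/t.\end{cases}
\]
This is an intensity, and it depends only on $g(1),\ldots,g(t)$.

Let $\mathcal C_0$ be the Banach space of continuous functions on $[0,1]$ that vanish at $0$, with the supremum norm. Fix a countable dense set $\mathcal D\subset\mathcal C_0$, each element of which vanishes in a neighbourhood of $0$. For $\varphi\in\mathcal D$, let $\Psi_n^\varphi(g)$ be the smallest median of $\hat T_n$ under the law $\P_\rho$ of Section~\ref{sec:proofneg}, with $\rho=e^\varphi\rho_{g,n}$. This too depends only on $g(1),\ldots,g(t_n)$. We claim that, for every $g\in\Hcr$ and every $\varepsilon>0$, there is $\varphi\in\mathcal D$ such that
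\begin{equation}\label{eq:claim}
\big|\log\{\Psi_n^\varphi(g)/g(m_n)\}\big|\leq\varepsilon\qquad\text{for all large }n .
\end{equation}

\noindent\emph{Proof of the claim.} Fix $g$ and $\varepsilon$, and let $\mathcal E_n$ be the event $\{|\log(\hat T_n/g(m_n))|>\varepsilon\}$. For every $\varphi\in\mathcal C_0$, the tail of $e^\varphi\rho_g$ is equivalent to $g$. By \eqref{eq:poissontail}, the random $p$ generated by this intensity almost surely satisfies $f_p\simeq g$, and so it belongs to $\Pcr(\Hcr)$. Dominated convergence gives $\P_{e^\varphi\rho_g}(\mathcal E_n)\to0$. The sets
\[
\mathcal X_N=\big\{\varphi\in\mathcal C_0:\ \P_{e^\varphi\rho_g}(\mathcal E_n)\leq1/4\text{ for all }n\geq N\big\}
\]
therefore cover $\mathcal C_0$. They are closed, by \eqref{eq:tv} and \eqref{eq:monotone}. By Baire's theorem, some $\mathcal X_N$ contains an open ball, whose centre $\varphi$ may be taken in $\mathcal D$.

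The function $\sigma_n=\rho_{g,n}-\rho_g$ vanishes outside $(0,1/t]$, and
\[
A_n=\int_0^1s|\sigma_n(s)|\D s=\frac{G(t)}{t}\int_0^1\Big|z^{-a(t)}-\frac{G(t/z)}{G(t)}\Big|\D z=o\Big(\frac{G(t)}{t}\Big).
\]
Indeed, the last integrand tends to zero pointwise. By \eqref{eq:potter} it is eventually dominated by $Cz^{-\alpha-\delta}$, where we fix $0<\delta<\min\{\alpha,1-\alpha\}$. Let $h_n$ be the function supplied by Lemma~\ref{lem:hide} for $\sigma_n$. Inequality \eqref{eq:potter} also gives $G(t)\leq C\max\{1,ts\}G(1/s)$ for all $s\in(0,1]$. Hence
\[
|h_n(s)|\leq\frac{CA_nt}{G(t)}\,\rho_g(s)\quad\text{for all }s\in(0,1],\qquad\|\sigma_n-h_n\|_n\to0 .
\]
We may therefore write $h_n=\chi_ne^\varphi\rho_g$, with $\sup|\chi_n|\to0$.

The space $\mathcal C_0$ is dense in $L^1(se^{\varphi(s)}\rho_g(s)\D s)$, and an approximating function may be truncated. By \eqref{eq:monotone}, there is thus $\tilde\chi_n\in\mathcal C_0$ with
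\[
\sup|\tilde\chi_n|\leq\sup|\chi_n|,\qquad\|(\tilde\chi_n-\chi_n)e^\varphi\rho_g\|_n\leq1/n .
\]
For large $n$, put $\varphi_n=\varphi+\log(1+\tilde\chi_n)$. Then $\varphi_n\to\varphi$ in $\mathcal C_0$, so that eventually $\varphi_n\in\mathcal X_N$. For large $n$ the function $\varphi$ vanishes on $(0,1/t]$, and therefore $e^\varphi\rho_{g,n}=e^\varphi\rho_g+\sigma_n$. It follows that
\[
\|e^\varphi\rho_{g,n}-e^{\varphi_n}\rho_g\|_n=\|\sigma_n-\tilde\chi_ne^\varphi\rho_g\|_n\leq\|\sigma_n-h_n\|_n+1/n\longrightarrow0 .
\]
By \eqref{eq:tv}, the probability of $\mathcal E_n$ under the intensity $e^\varphi\rho_{g,n}$ is at most $1/4+o(1)$. Once this is less than $1/2$, every median of $\hat T_n$ lies between $e^{-\varepsilon}g(m_n)$ and $e^\varepsilon g(m_n)$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Aggregation.} It remains to merge the maps $\Psi_n^\varphi$ into one. We use the enumeration method of \citet{Gol67}, followed by a comparison rule of the type introduced by \citet{Lep91}. Enumerate the pairs $(\varphi,N)$ with $\varphi\in\mathcal D$ and $N\geq3$, and fix an integer $k\geq1$. Say that $(\varphi,N)$ is \emph{refuted at time $n$} if
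\[
\big|\log\{\Psi_i^\varphi(g)/g(m_i)\}\big|>1/k\quad\text{for some $i$ with $N\leq i\leq n$ and $m_i\leq t_n$.}
\]
This can be decided from $g(1),\ldots,g(t_n)$, and pairs with $N>n$ are not refuted. Let $\Psi_{n,k}(g)=\Psi_n^\varphi(g)$, where $(\varphi,N)$ is the first pair not refuted at time $n$.

Let $g\in\Hcr$. A refuted pair remains refuted, and by \eqref{eq:claim} some pair is never refuted. The selection therefore stabilizes at the first such pair, and
\begin{equation}\label{eq:levelk}
\big|\log\{\Psi_{n,k}(g)/g(m_n)\}\big|\leq1/k\qquad\text{for all large }n .
\end{equation}
Finally, let $\kappa_n$ be the largest $k\leq n$ such that $|\log\{\Psi_{n,k}(g)/\Psi_{n,l}(g)\}|\leq2/l$ for all $l\leq k$, and put $\Psi_n(g)=\Psi_{n,\kappa_n}(g)$. By \eqref{eq:levelk}, any fixed $k$ satisfies this condition for all large $n$. For such $n$ we have $\kappa_n\geq k$, and hence
\[
\big|\log\{\Psi_n(g)/g(m_n)\}\big|\leq\frac2k+\frac1k .
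\]
Since $k$ is arbitrary, $\Psi_n(g)\simeq g(m_n)$. This proves iii and completes the proof.

\end{document}
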